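# Sharp Structural Approximations for Risk-Averse Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite discounted Markov decision processes with nested coherent risk measures, in which some transition laws are replaced by approximations. We define a distance Λ from the perturbed rows and the discount factor alone. Up to universal constants, min(1, Λ) is both the largest possible error on the normalized value and the largest possible loss of an optimal policy of the approximating model. The worst case is taken over all finite models with costs in [0,1] that contain the given rows.

For the mean-semideviation of order two with weight κ < 1, we evaluate this quantity explicitly, up to factors that depend only on κ. For the Average Value at Risk at tail level 1/4, with the discount factor part of the input, approximating it within any constant factor is NP-hard.

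## 1 Introduction

A controller acts on a random system at discrete times and evaluates the resulting costs with a dynamic risk measure, in the sense of Ruszczyński [16]. The transition probabilities are usually estimates. The controller therefore needs to know how much an error in them can change the value of the problem, and how much is lost by applying a policy computed from them.

Della Vecchia, Di Marco and Jean-Marie [3] gave an upper bound. Let the costs lie in [0,1], let α be the discount factor, and normalize values by the factor 1−α. By [3, Theorem 4.2], the error is at most D/(1−α), where

$$D=\max_{(P,Q)}\ \sup_{\|v\|_\infty\le1}|\sigma(v,P)-\sigma(v,Q)|. \tag{1}$$

Here σ is the risk transition mapping, and (P,Q) ranges over corresponding rows of the two kernels. They left open how to evaluate D or bound it efficiently. This raises two questions.

**Q1** Which function of the perturbed rows actually governs the error?

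**Q2** Can that function be computed?

Theorem 3.1 answers Q1, up to universal constants, for every coherent risk measure, every finite list of perturbed rows and every discount factor. The answer is a distance Λ, obtained by penalizing the test function v in (1). A quadratic penalty is available at every state, and a linear penalty is shared among the states. The lower bound is a worst case over the costs and over the rest of the model, which may contain additional unperturbed states. Thus no bound that uses only the perturbed rows and α can improve on min(1, Λ) by more than a constant factor.

The answer to Q2 depends on the risk measure.

- For the mean-semideviation used in [3], with κ < 1, explicit conditions determine min(1, Λ) up to factors depending on κ. A similar result holds for law-invariant measures whose weights are bounded above and away from zero (Theorem 4.1).
- Suppose a law-invariant measure gives positive weight to the mean, and the probabilities at state s have relative error at most δ_s ≤ 1. Then the error is bounded by a multiple of the sum of the ⌈1/(2√(1−α))⌉ largest δ_s, and this order is optimal (Theorem 4.2).
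- For the Average Value at Risk at tail level 1/4, it is NP-hard to compute D. It is also NP-hard to approximate min(1, Λ) within a constant factor when α is part of the input (Theorem 4.3).
- For every law-invariant coherent measure, D has a bound that needs two risk evaluations per row, and an additive approximation scheme (Proposition 4.1).

The paper is organized as follows. Section 2 describes the models. Section 3 proves the two-sided estimate and applies it to the Rolling Horizon procedure. Section 4 treats the evaluation of the distances, Section 5 gives examples, and Section 6 concludes. We close this introduction with a review of earlier work.

In the risk-neutral case three kinds of bounds are known.

- The simulation lemma [11] bounds the error by the total variation distance times 1/(1−α). Lobel and Parr [12] found its best form in terms of that distance.
- Total variance and Hellinger arguments [1, 6] need only the square root of the horizon.
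- Spanning-tree formulas [7] give bounds for relative errors that depend on the number of states and not on the horizon. They are due to O'Cinneide [14] for Markov chains and to Solan [18] for stochastic games.

The three terms of our penalty correspond to these three bounds. Our contribution is to prove them together for all coherent risk measures, and to prove a converse for every prescribed list of rows. The method, a concave comparison function matched by an extremal random walk, is in the spirit of Burkholder [2].

In the risk-averse case, Pichler [15] studies how static risk measures depend on the underlying law, and Shapiro and Li [17] study statistical robustness. Sample complexity bounds for particular nested measures appear in [4, 13]. Iancu, Petrik and Subramanian [9] prove NP-hardness for a different comparison, between static and nested measures.

## 2 Preliminaries and Notations

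### 2.1 Risk-averse Markov decision processes

Operations on vectors are componentwise, and μ(v) = Σ_i μ_i v_i. A *risk function* on ℝ^d is a map

$$\rho(v)=\max_{\mu\in\mathcal A}\mu(v),$$

where the *envelope* 𝒜 is a nonempty compact convex set of probability vectors. These are the coherent risk measures on d outcomes. They are monotone, subadditive and positively homogeneous, and they commute with the addition of constants.

A *model* ℳ has a finite state space S, finite action sets A_s and a discount factor α ∈ (0,1). Each pair (s,a) has finitely many outcomes i, with successors τ^a(s,i) and costs r^a(s,i) ∈ [0,1]. It also has a risk function ρ_s^a. In [3, 16], outcomes are next states and ρ_s^a = σ(·, s, Q^a(·|s)).

We write **β = 1−α** and multiply all values by β. The dynamic programming operator becomes

$$(Tu)(s)=\min_{a\in A_s}\rho_s^a\big(\beta r^a(s,\cdot)+\alpha u(\tau^a(s,\cdot))\big).$$

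Policies are stationary and deterministic. The operator T^f of a policy f is obtained by fixing a = f(s).

**Lemma 2.1** ([16]). *The operators T and T^f are monotone α-contractions for the supremum norm. Their fixed points u and u^f take values in [0,1]. They are the normalized optimal value and the normalized value of f, and u = u^f for some f.*

In particular, TU ≤ U implies u ≤ U, and TU ≥ U implies u ≥ U.

### 2.2 Perturbations

A *row* is a pair (ρ, ρ̃) of risk functions on the same outcomes. A *perturbation* is a finite set S₀ of states, with a finite list of rows at each s ∈ S₀.

A *realization* of the perturbation is a pair of models (ℳ, ℳ̃) such that:

- they have the same state space S ⊇ S₀, actions, successors, costs and discount factor;
- each row at s is the pair of risk functions of one action at s;
- every other action has the same risk function in both models.

A tilde marks the objects of ℳ̃. For a fixed perturbation and a fixed α, define

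$$\mathcal E=\sup\|u-\tilde u\|_\infty,\qquad \mathcal L=\sup\|u^f-u\|_\infty .$$

Both suprema range over all realizations. The second also ranges over the policies f that are optimal in ℳ̃. Both quantities are at most 1.

### 2.3 Law-invariant risk measures

The following assumptions are not needed for Theorem 3.1.

**Assumption 1.** Every row has the form (σ(·,P), σ(·,Q)) for probability vectors P and Q. Here σ(v,P) = ϱ(V), where V has the law of v under P, and ϱ is a fixed law-invariant coherent risk measure on the bounded variables of an atomless probability space.

**Assumption 2.** There is c ∈ (0,1] such that ϱ(V+Z) ≥ ϱ(V) + c 𝔼Z whenever Z ≥ 0.

**Lemma 2.2** ([5, Section 4.5], [10]). *Under Assumption 1, if 𝔼ψ(V) ≤ 𝔼ψ(V′) for every nondecreasing convex ψ, then ϱ(V) ≤ ϱ(V′). In particular, taking a conditional expectation does not increase ϱ.*

For nonnegative variables it suffices to check ψ(x) = (x−t)₊ for t ≥ 0.

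The *mean-semideviation* is

$$\sigma(v,P)=P(v)+\kappa\,\|(v-P(v))_+\|_P,\qquad \|x\|_P=P(x^2)^{1/2}. \tag{2}$$

It is coherent for κ ∈ [0,1]. It is a convex combination of the mean and of the measure with κ = 1. Hence, for κ < 1, it satisfies Assumption 2 with c = 1−κ.

## 3 Structural Approximations

### 3.1 The distance

For λ, k ≥ 0 put

$$w_0(x)=k|x|+\lambda x^2,\qquad w(x)=\lambda\beta+w_0(x).$$

The pair (λ,k) is *admissible* for a row if, for all v with ‖v‖_∞ ≤ 1,

$$\rho\big(v-w(v)\big)\le\tilde\rho(v)\qquad\text{and}\qquad\tilde\rho\big(v-w(v)\big)\le\rho(v). \tag{3}$$

Admissibility is preserved when λ or k increases, and under limits.

**Definition 3.1.** The distance Λ is the infimum of the λ > 0 for which there are numbers k_s ≥ 0 such that

$$\sum_{s\in S_0}k_s\le\lambda,\qquad(\lambda,k_s)\text{ is admissible for every row at }s. \tag{4}$$

Keeping only the term λβ of the penalty gives Λ ≤ D/β, which is the quantity of [3].

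**Theorem 3.1.** *For every perturbation and every α ∈ (0,1),*

$$\frac{\min(1,\Lambda)}{160}\le\mathcal E\le\frac92\Lambda,\qquad\qquad\frac{\min(1,\Lambda)}{320}\le\mathcal L\le9\Lambda .$$

*Moreover, ‖u^f − ũ^f‖_∞ ≤ (9/2)Λ for every realization and every policy f.*

### 3.2 Proof of the upper bounds

If Λ ≥ 1/4 there is nothing to prove. Otherwise take λ ≤ 1/4 and (k_s) satisfying (4), and put k_s = 0 outside S₀. In any realization, (3) then holds with k = k_s for every action at every state s.

Define on [0,1]

$$G(x)=\lambda\Big(x-\frac12\Big)^2+\sum_s k_s|x-\tilde u(s)|,\qquad B(x)=x+\frac92\lambda-2G(x).$$

We show that U = B(ũ) satisfies TU ≤ U.

Since 0 ≤ G ≤ 5λ/4,

$$x+2\lambda\le B(x)\le x+\tfrac92\lambda. \tag{5}$$

The function B is concave. For r, y ∈ [0,1], concavity and (5) give

$$\beta r+\alpha B(y)\le\beta B(r)+\alpha B(y)-2\lambda\beta\le B(\beta r+\alpha y)-2\lambda\beta. \tag{6}$$

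Fix a state s and let x = ũ(s). Put

$$\gamma=2\lambda\Big(x-\frac12\Big)+\sum_{s'\ne s}k_{s'}\,\mathrm{sign}\big(x-\tilde u(s')\big).$$

Then |γ| ≤ 2λ. The term of G indexed by s has its kink exactly at x, so

$$G(x+v)\ge G(x)+\gamma v+\lambda v^2+k_s|v| .$$

Let p = 1−2γ, which lies in [0,2], and let w be the penalty of (λ,k_s). Since w ≥ 0,

$$B(x+v)-2\lambda\beta\le B(x)+pv-2w(v)\le B(x)+p\big(v-w(v)\big). \tag{7}$$

Let a be an optimal action at s in ℳ̃, and set

$$v=\beta r^a(s,\cdot)+\alpha\tilde u(\tau^a(s,\cdot))-x .$$

Then ‖v‖_∞ ≤ 1 and ρ̃_s^a(v) = 0. By (6), (7) and (3),

$$(TU)(s)\le B(x)+p\,\rho_s^a\big(v-w(v)\big)\le B(x)+p\,\tilde\rho_s^a(v)=U(s).$$

Hence u ≤ U ≤ ũ + (9/2)λ. Exchanging the two models and letting λ decrease to Λ gives ℰ ≤ (9/2)Λ.

The same argument with the action sets {f(s)} bounds ‖u^f − ũ^f‖_∞. Consequently every policy satisfies

$$\|u^f-u\|_\infty\le9\Lambda+\|\tilde u^f-\tilde u\|_\infty, \tag{8}$$

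and therefore ℒ ≤ 9Λ. ∎

### 3.3 Proof of the lower bounds

Fix 0 < λ < min(1, Λ). We arrange the perturbed states along a segment, so that the resulting walk has zero risk-adjusted drift in one model and positive drift in the other.

*Step 1: the increments.* Let k_s⁺ ∈ [0,∞] be the least k for which the first inequality of (3) holds for all rows at s and all v. Define k_s⁻ in the same way from the second inequality.

Since λ < Λ, we have Σ_s max(k_s⁺, k_s⁻) > λ. After exchanging the models if necessary, Σ_s k_s⁺ > λ/2. We can therefore choose states of S₀, numbered 1,…,m, and numbers h_s > 0 with

$$h_1+\dots+h_m=1,\qquad \lambda h_s/2<k_s^+ .$$

At each of these states some row (ρ_s, ρ̃_s) violates the first inequality of (3) for k = λh_s/2. So there are a vector v_s with ‖v_s‖_∞ ≤ 1 and a measure μ_s in the envelope of ρ_s such that

$$g_s:=\mu_s(v_s)-\tilde\rho_s(v_s)>\lambda\Big(\beta+\mu_s(v_s^2)+\tfrac12h_s\mu_s(|v_s|)\Big). \tag{9}$$

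Let ξ_s = v_s − ρ̃_s(v_s). Then ‖ξ_s‖_∞ ≤ 2, ρ̃_s(ξ_s) = 0 and μ_s(ξ_s) = g_s ∈ (0,2]. Writing ξ_s = v_s − μ_s(v_s) + g_s, we obtain

$$\mu_s(\xi_s^2)\le\mu_s(v_s^2)+2g_s,\qquad\mu_s(|\xi_s|)\le2\mu_s(|v_s|)+g_s. \tag{10}$$

*Step 2: the realization.* Every state receives a *position* in [−2,3]. A transition into a state of position y costs ℓ(y) = (y+2)/5.

Let t_j = h₁+…+h_j for 0 ≤ j ≤ m. State s is placed at the midpoint x_s of [t_{s−1}, t_s]. We add two absorbing states, at positions 0 and 1. The transitions are as follows.

- At state s, outcome i of the selected row leads to a new state of position y = x_s + ξ_s(i).
- If y ∉ (0,1), this new state is absorbing.
- If y ∈ (0,1), it moves to one of two consecutive points of {0, x₁,…,x_m, 1} that enclose y, with mean position y. This lottery is evaluated by its expectation in both models.
- Each outcome of an unselected row leads to its own absorbing state, of position 3. Unselected states of S₀ have position 3.

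Let f₀ be a policy that uses the selected rows. Unselected actions have the largest possible value, 1, so f₀ is optimal in both models.

Because ρ̃_s(ξ_s) = 0, the function ℓ(position) solves the optimality equation of ℳ̃. Thus ũ(s) = ℓ(x_s).

By monotonicity, u is at least the value of the risk-neutral chain that uses μ_s at s. Start this chain at some s₀ ∈ {1,…,m}, and let X_t be its position at time t. Let η be the first j for which the state at time 2j is absorbing. For j < η, let S_j ∈ {1,…,m} be the state at time 2j. Summation by parts gives

$$u(s_0)\ge\beta\sum_{t\ge0}\alpha^t\,\mathbb E\,\ell(X_{t+1})=\ell(x_{s_0})+\frac15\sum_{t\ge0}\alpha^t\,\mathbb E(X_{t+1}-X_t).$$

Only the selected rows have nonzero drift, so

$$u(s_0)-\tilde u(s_0)\ge\frac15\,\mathbb E\sum_{j<\eta}\alpha^{2j}g_{S_j}. \tag{11}$$

*Step 3: the accumulated drift.* Consider

$$F(x)=x(1-x)+\min_{0\le j\le m}(x-t_j)^2,\qquad x\in\mathbb R .$$

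This is a minimum of affine functions, and its kinks are x₁,…,x_m. The choices j = 0 and j = m show that F(x) ≤ min(x, 1−x). Hence F ≤ 1/2 everywhere, and F ≤ 0 at absorbing states. Since F(1/2) ≥ 1/4 and F attains its maximum at a kink, we can choose s₀ with F(x_{s₀}) ≥ 1/4.

The squared distance from x_s + ξ to the set {t_j} is at least (h_s/2 − |ξ|)₊², which is at least h_s²/4 − h_s|ξ|. Therefore

$$F(x_s+\xi)\ge F(x_s)+(1-2x_s)\xi-\xi^2-h_s|\xi|. \tag{12}$$

The intermediate lotteries preserve the mean of F, because F is affine between their two destinations. We also have (1−α²)F ≤ β. By (12), (10) and (9),

$$\begin{aligned}
F(x_s)-\alpha^2\,\mathbb E\big[F(X_{2j+2})\mid S_j=s\big]
&\le\beta+g_s+\mu_s(\xi_s^2)+h_s\mu_s(|\xi_s|)\\
&\le4g_s+\beta+\mu_s(v_s^2)+2h_s\mu_s(|v_s|)\\
&\le4g_s+4g_s/\lambda\ \le\ 8g_s/\lambda .
\end{aligned}$$

Multiply by α^{2j}, sum over j < η and take expectations. The left side telescopes to F(x_{s₀}) − 𝔼[α^{2η}F(X_{2η}); η < ∞], which is at least 1/4. The expectation in (11) is therefore at least λ/32, and

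$$u(s_0)-\tilde u(s_0)\ge\lambda/160 .$$

*Step 4: the loss.* Write a = ũ(s₀) and b = u(s₀). Add at s₀ an unperturbed action "stop", which leads to an absorbing state and costs (a+b)/2 in every period.

In ℳ̃, optimal policies do not stop. In ℳ such policies cost at least b from s₀, while the optimal value is (a+b)/2.

In ℳ, optimal policies stop. In ℳ̃ they cost (a+b)/2, while the optimal value is a.

Thus every optimal policy of either model loses at least λ/320 in the other. In particular, the exchange of models in Step 1 is harmless. Letting λ increase to min(1, Λ) completes the proof. ∎

**Remark 3.1.** Under Assumption 1, let φ(p) be the risk of the indicator of an event of probability p. Suppose φ takes every value in [0,1], as it does for (2) and for the Average Value at Risk. Then the lower bounds also hold among models that use σ at every state.

Indeed, replace a lottery with weight θ on its upper destination by one with probability p, where φ(p) = θ. The value of f₀ in ℳ̃ is unchanged. The original lottery belongs to the new envelope, so (11) still holds.

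### 3.4 The Rolling Horizon procedure

Let f_N be the Rolling Horizon policy of length N computed in ℳ̃. It attains the minimum in T̃(T̃^{N−1}0).

**Corollary 3.1.** *In every realization,*

$$\|u^{f_N}-u\|_\infty\le\alpha^N+9\Lambda .$$

*For every 0 < λ < min(1, Λ), there is a realization in which this loss is at least λ/320 for all large N.*

*Proof.* Subtracting 1/2 from all costs does not change f_N. Then [3, Theorem 3.1] gives ‖ũ^{f_N} − ũ‖_∞ ≤ α^N, and (8) applies. In a finite model, f_N is optimal for ℳ̃ once N is large, so Step 4 gives the second assertion. ∎

## 4 Evaluation of the Distances

Assumption 1 holds throughout this section. Outcomes with P_i = Q_i = 0 are discarded.

### 4.1 Explicit conditions

For a row (P,Q), and for λ > 0 and k ≥ 0, consider the condition

$$\sum_i\ \max_{0\le x\le1}\Big\{|P_i-Q_i|\,x-\min(P_i,Q_i)(kx+\lambda x^2)\Big\}\le\lambda\beta. \tag{C1}$$

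For the semideviation we need a second one. Let

$$\pi(t)=\max\big\{P(\{i:Q_i\le(1-t)P_i\}),\ Q(\{i:P_i\le(1-t)Q_i\})\big\},$$

and consider

$$\kappa\sqrt{\pi(t)}\;t\,\min(1,t/\lambda)\le\lambda\beta\qquad\text{for all }t\in(k,1]. \tag{C2}$$

Define Λ₁ as in Definition 3.1, with admissibility replaced by (C1). Define Λ₂ in the same way, with (C1) and (C2) together.

Both conditions are preserved when λ or k increases. For a row with d outcomes, each can be tested in O(d) operations once the ratios P_i/Q_i are sorted. So Λ₁ and Λ₂ can be computed by two nested bisections, with no optimization over test vectors.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Λ ≥ (c/2)Λ₁.*

*(b) If also ϱ(V+Z) ≤ ϱ(V) + C 𝔼Z for all Z ≥ 0, then Λ ≤ (C/c)Λ₁.*

*(c) For the mean-semideviation (2) with κ < 1,*

$$\frac{1-\kappa}{8}\Lambda_2\le\Lambda,\qquad\min(1,\Lambda)\le\frac{20}{1-\kappa}\Lambda_2 .$$

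Part (b) covers the expectation, with c = C = 1. It also covers mixtures of the mean and an Average Value at Risk that give positive weight to the mean.

*Proof.* It suffices to compare the conditions row by row, since multiplying λ and all k_s by one factor preserves Σk_s ≤ λ. By symmetry, we check only the first inequality of (3) when proving admissibility. Note that (C1) implies

$$\sum_i|P_i-Q_i|\,|v_i|\le P(w(v))\qquad\text{for }\|v\|_\infty\le1. \tag{13}$$

*(a)* Let (λ,k) be admissible. Where Q_i > P_i, let x_i maximize c(Q_i−P_i)x − P_i w₀(x) over [0,1]. Elsewhere let x_i = 0. Then x_i is a nondecreasing function of Q_i/P_i.

Put v = −x. Its law under P stochastically dominates its law under Q. Assumption 2, applied to a monotone coupling, gives

$$\sigma(v,Q)\le\sigma(v,P)-c\big(P(v)-Q(v)\big).$$

The vector z = P(w(v)) − w(v) has P-mean zero. It is a nondecreasing function of v, because v ≤ 0. For convex ψ with right derivative ψ′, Chebyshev's association inequality gives

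$$P(\psi(v+z))\ge P(\psi(v))+P(\psi'(v)z)\ge P(\psi(v)).$$

By Lemma 2.2, σ(v−w(v),P) ≥ σ(v,P) − P(w(v)). Combining these estimates with (3), we get

$$\sum_{i:Q_i>P_i}\big\{c(Q_i-P_i)x_i-P_iw_0(x_i)\big\}\le\lambda\beta .$$

Add the corresponding inequality with P and Q exchanged, and divide by c. The left side of (C1) at (λ/c, k/c) is then at most 2λβ/c. Hence (C1) holds at (2λ/c, 2k/c).

*(b)* Suppose (C1) holds. A maximal coupling of P and Q, followed by (13), gives

$$\sigma(v,P)-\sigma(v,Q)\le C\sum_i|P_i-Q_i||v_i|\le C\,P(w(v)).$$

By Assumption 2, σ(v−(C/c)w(v),P) ≤ σ(v,P) − C P(w(v)) ≤ σ(v,Q). So (Cλ/c, Ck/c) is admissible.

*(c), lower bound.* Here c = 1−κ. Let (λ,k) be admissible, and put (λ′,k′) = (8λ/c, 8k/c). By the proof of (a), this pair satisfies (C1).

To check (C2), fix t ∈ (k′,1]. Let I = {i : Q_i ≤ (1−t)P_i} and p = P(I). The function φ(p) = p + κ(1−p)√p is nondecreasing, and φ(p) ≥ κ√p. Moreover,

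$$\begin{aligned}
\varphi(p)-\varphi(Q(I))&\ge\varphi(p)-\varphi((1-t)p)\\
&=tp+\kappa\sqrt p\,\big[(1-p)(1-\sqrt{1-t})-tp\sqrt{1-t}\,\big]\ \ge\ \tfrac12ct\,\varphi(p).
\end{aligned}\tag{14}$$

Apply (3) to v = x1_I, where x = min(1, t/λ′). Its left side is at least (x−w₀(x))φ(p) − λβ. With (14) this yields

$$\varphi(p)\,x\,\big(ct/2-k-\lambda x\big)\le\lambda\beta .$$

Both k and λx are at most ct/8. Hence κ√p · tx ≤ 4λβ/c ≤ λ′β. Exchanging P and Q completes the proof of (C2).

*(c), upper bound.* The case κ = 0 follows from (b), so let κ > 0. We may assume Λ₂ < 1. It is enough to show that if λ, k ≤ 1 satisfy (C1) and (C2), then (20λ/c, 20k/c) is admissible.

Fix v with ‖v‖_∞ ≤ 1, and put

$$m=Q(v),\qquad x=(v-m)_+,\qquad z=(x-w_0(x))_+=x(1-k-\lambda x)_+ .$$

We first prove that

$$\kappa\|z\|_P\le\kappa\|x\|_Q+10\lambda\beta. \tag{15}$$

On the support of P, let δ = (1−Q/P)₊ and R = {δ > k+λx}. Outside R we have z² ≤ (1−δ)x². Everywhere we have z ≤ x and (1−δ)P ≤ Q. Therefore

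$$\|z\|_P^2-\|x\|_Q^2\le P(\delta z^21_R)=\int_0^\infty P\big(z^21_{R\cap\{\delta>t\}}\big)\,dt. \tag{16}$$

For t > 0 with t ≥ k, condition (C2), with a right limit at t, gives

$$\kappa^2P(\delta>t)\min(1,t/\lambda)^2\le(\lambda\beta/t)^2 .$$

On R we have z ≤ 2 min(1, δ/λ). Splitting {δ > t} into the sets {2^j t < δ ≤ 2^{j+1}t}, we obtain

$$\kappa^2P\big(z^21_{R\cap\{\delta>t\}}\big)\le16\sum_{j\ge0}\Big(\frac{\lambda\beta}{2^jt}\Big)^2\le\Big(\frac{5\lambda\beta}{t}\Big)^2 .$$

The final bound also holds for 0 < t < k, since δ > k on R. The left side is also at most κ²‖z‖²_P. Since ∫₀^∞ min(a², b²/t²) dt = 2ab, inequality (16) gives

$$\kappa^2\big(\|z\|_P^2-\|x\|_Q^2\big)\le10\lambda\beta\,\kappa\|z\|_P ,$$

which implies (15).

Now let w̄ = P(w(v)). By (13), |m−P(v)| ≤ w̄. The function w₀ is convex and 3-Lipschitz on [−1,1], so w₀(m) ≤ w₀(P(v)) + 3w̄ ≤ 4w̄. Since x ≤ |v|+|m|, it follows that

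$$w_0(x)\le2w_0(v)+8\bar w .$$

Thus y = v−2w(v) satisfies P(y) ≤ m and (y−m)₊ ≤ z+8w̄. The function a ↦ a+κ‖(y−a)₊‖_P is nondecreasing. Using (15) and λβ ≤ w̄, we conclude that

$$\sigma(y,P)\le m+\kappa\|z\|_P+8\bar w\le\sigma(v,Q)+18\bar w .$$

By Assumption 2, subtracting (18/c)w(v) from y removes the last term. Finally, 2+18/c ≤ 20/c. ∎

### 4.2 Relative errors

Let n_α = ⌈1/(2√β)⌉. If there are fewer than n_α numbers in a list, "the n_α largest" means all of them.

**Lemma 4.1.** *If (0,θ_s) is admissible for every row at s, then Λ is at most the sum of the n_α largest θ_s.*

*Proof.* Let λ > 0 be at least this sum. Take k_s = θ_s at the corresponding states, and k_s = 0 elsewhere. At the remaining states θ_s ≤ λ/n_α ≤ 2λ√β, so θ_s|x| ≤ λ(β+x²). Hence (4) holds. ∎

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold, and that every row at s satisfies |P−Q| ≤ δ_s min(P,Q), with δ_s ≤ 1. Let Δ be the sum of the n_α largest δ_s. Then*

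$$\Lambda\le\frac{3\Delta}{c},\qquad\text{and hence}\qquad\mathcal E\le\frac{27\Delta}{2c}.$$

*For every choice of the δ_s, there are such rows with Λ ≥ cΔ/16.*

*Proof.* Consider a row with δ = δ_s > 0. Write Q = (1−δ)P + δP′, where P′ ≤ 2P is a probability vector. A draw from Q can be made by drawing from P and, with probability δ, replacing the result by an independent draw from P′. Conditioning on the first draw and applying Lemma 2.2 gives

$$\sigma(v,Q)\ge\sigma((1-\delta)v,P)+\delta P'(v)\ge\sigma((1-\delta)v,P)-2\delta P(|v|).$$

We also have v − (3δ/c)|v| ≤ (1−δ)v − (2δ/c)|v|. Assumption 2 and symmetry now show that (0, 3δ/c) is admissible. Lemma 4.1 gives the upper bound.

For the converse, take P = (1/2, 1/2) and Q = (1/2+δ_s/4, 1/2−δ_s/4) at s. With x = √β, condition (C1) forces k_s ≥ δ_s/2 − 2λ√β. Sum over the n_α largest δ_s, and use 2n_α√β ≤ 3. This gives λ ≥ Δ/2 − 3λ, so Λ₁ ≥ Δ/8. Theorem 4.1(a) completes the proof. ∎

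### 4.3 The Average Value at Risk

At tail level 1/4, the envelope of the Average Value at Risk consists of the probability vectors μ ≤ 4P. Assumption 2 fails for this measure.

**Theorem 4.3.** *For this measure and a single row with rational entries, it is NP-hard to compute D. If α is part of the input, written in binary, it is NP-hard to approximate min(1, Λ), ℰ or ℒ within any constant factor.*

*Proof.* We reduce from Partition [8]. Given positive integers a₁,…,a_d with sum A, this problem asks whether some subset has sum A/2.

Fix an integer L ≥ 1 and put β = 2^{−L}/(2A). On the outcomes 0,…,d, take

$$P_0=\tfrac12,\qquad P_i=\frac{a_i}{2A},\qquad Q=(1-\beta)P+\beta e_0,$$

where e₀ is the point mass at outcome 0.

Let φ(p) = min(4p,1). For ‖v‖_∞ ≤ 1 we have σ(v,P) = −1 + ∫_{−1}^{1} φ(P(v>t)) dt. Therefore

$$D=2\max_I|\varphi(P(I))-\varphi(Q(I))| .$$

Sets containing 0 contribute zero. For any other set the difference is at most β, with equality exactly when P(I) = 1/4. So D = 2β if and only if a partition exists.

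If such a set I exists, apply (3) to v = 1_I − 1. The left side is −λβ and the right side is −β. Hence Λ ≥ 1.

Suppose no such set exists. Then |4P(I)−1| ≥ 1/A for every I. Since β < 1/(A+1), the numbers 4P(I)−1 and 4Q(I)−1 always have the same sign.

For any vector, a maximizing measure is obtained by ordering the outcomes and filling them up to their capacities until the total mass is 1. Fix an order, and let μ and ν be the measures so obtained from P and Q. Both fillings stop at the same outcome. Before that outcome, ν_i = (1−β)μ_i. At that outcome, μ_i ≥ 1/A and 0 ≤ ν_i−μ_i ≤ β.

Thus |μ−ν| ≤ θ min(μ,ν), with θ = 2Aβ = 2^{−L}. It follows that μ(v−θ|v|) ≤ ν(v), and likewise with μ and ν exchanged. Hence (0,θ) is admissible, and Lemma 4.1 gives Λ ≤ 2^{−L}.

Since L is arbitrary, the claim for min(1, Λ) follows. Theorem 3.1 transfers it to ℰ and ℒ. ∎

### 4.4 The original distance

**Proposition 4.1.** *Under Assumption 1, consider one row with d outcomes.*

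*(a) D ≤ 2 max{σ((1−Q/P)₊, P), σ((1−P/Q)₊, Q)}.*

*(b) Suppose all nonzero probabilities are at least 2^{−b}, with b ≥ 1. For ε ∈ (0,1], the distance D can be computed within additive error 6ε using (2db/ε)^{O(1/ε)} arithmetic operations and evaluations of σ.*

*Proof.* By translation and scaling, D/2 is the supremum in (1) over v ∈ [0,1]^d.

(a) Let δ = (1−Q/P)₊. For t ≥ 0,

$$P\big(((1-\delta)v-t)_+\big)\le P\big((1-\delta)(v-t)_+\big)\le Q\big((v-t)_+\big).$$

Subadditivity and Lemma 2.2 give

$$\sigma(v,P)\le\sigma((1-\delta)v,P)+\sigma(\delta v,P)\le\sigma(v,Q)+\sigma(\delta,P).$$

The other direction is symmetric.

(b) Let L = ⌈1/ε⌉. Rounding v down to multiples of 1/L changes the difference of the two risks by at most ε.

Suppose P(v>t) ≤ (1+ε)P(v′>t) for all t ≥ 0. Then P((v/(1+ε)−t)₊) ≤ P((v′−t)₊) for t ≥ 0, so σ(v,P) ≤ σ(v′,P)+ε. It therefore suffices to match, within a factor 1+ε, the 2L masses P(v ≥ j/L) and Q(v ≥ j/L), for j = 1,…,L.

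We use the standard trimming of knapsack algorithms. Assign levels to the outcomes one at a time. After each step, keep one partial assignment for each cell of a geometric grid of ratio 1+ε/(2d) in these 2L masses, treating zero separately. There are (2db/ε)^{O(1/ε)} cells.

By induction, every full assignment has a retained representative whose masses agree with its own within a factor (1+ε/(2d))^d ≤ 1+ε. The best representative gives D/2 within 3ε. ∎

## 5 Example

In this section we use the mean-semideviation with κ < 1.

In the maintenance model of [3, Section 5], only two states have random transitions, and the costs lie in [0,200]. Suppose the probabilities have relative error at most δ, in the sense of Theorem 4.2. The unnormalized values then satisfy

$$\|J-\tilde J\|_\infty\le\frac{200}{1-\alpha}\cdot\frac{27\,\delta}{1-\kappa}.$$

The bound of [3] grows like (1−α)^{−2}. The gain concerns the order as α → 1. Our constants are not optimized, and we claim no numerical gain at α = 0.9.

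Consider next a system in which each of n states has a failure probability p ≤ 1/2, estimated as (1−t)p with t ≤ 1/2. We claim that

$$\mathcal E\asymp\mathcal L\asymp\min\big\{1,\ t\,\Psi(p+\kappa\sqrt p)\big\},\qquad\Psi(m)=\min\Big\{\frac m\beta,\ \sqrt{\frac m\beta},\ n\Big\}, \tag{17}$$

with constants that depend only on κ.

The rows are identical, so we may take k_s = λ/n. Consider an outcome with min(P_i,Q_i) = m and |P_i−Q_i| = tp. It contributes at most λβ to (C1) exactly when

$$\lambda\ge\frac{tp}{m}\,\max_{0\le x\le1}\frac{mx}{\beta+m(x/n+x^2)} .$$

The maximum lies between Ψ(m)/3 and Ψ(m); for the lower bound take x = min(1, √(β/m)). Since Ψ(m)/m is nonincreasing, the least λ satisfying (C1) has order tΨ(p).

Condition (C2) reads λ ≥ t′Ψ(κ√π(t′)) for all t′ ∈ (0,1]. The failure outcome requires λ ≥ tΨ(κ√p). The requirement from the other outcome is at most 2tpΨ(1) ≤ 2tΨ(p). Hence Λ₂ ≍ tΨ(p+κ√p), and Theorems 3.1 and 4.1 give (17).

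Risk aversion thus replaces p by p+κ√p. As the horizon 1/β grows, the worst error first grows linearly, then as a square root, and finally saturates at order min(1, nt). By (14), the quantity D/β always remains at least of the order of the linear term.

## 6 Concluding Remarks

We have determined, up to universal constants, the worst effect of a prescribed perturbation on a finite discounted model with coherent risk. The same distance governs the values, the optimal policies and the limiting loss of the Rolling Horizon procedure. For a sequence of perturbations and discount factors, possibly tending to one, the normalized errors vanish uniformly over all realizations if and only if Λ tends to zero.

The distance can be evaluated up to constants for the mean-semideviation with κ < 1. Unless P = NP, no polynomial-time evaluation of this kind exists for all law-invariant measures and all discount factors.

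Two questions remain. The best constants in Theorem 3.1 are unknown. Also, Λ ignores how the states are connected, so a particular model that mixes rapidly can have a smaller error. A two-sided estimate for a fixed transition graph would need that additional information.
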